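# A Short Proof of the Global Convergence of the NRMIL Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Gao and Zhang proved that their NRMIL spectral conjugate gradient method satisfies $\liminf_{k\to\infty}\|g_k\|=0$ under Armijo or Wolfe line search, provided that the objective function is bounded below and its gradient is Lipschitz continuous near the initial level set. This paper gives a short, self-contained proof of the same conclusion for every continuously differentiable function that is bounded below. If the gradients stayed away from zero, the iterates would follow a path of finite length, and passing to the limit in either line search rule would give a contradiction. The proof needs no lower bound on the step-size, no Zoutendijk condition and no Lipschitz assumption.

**Key words:** spectral conjugate gradient method; Armijo line search; Wolfe line search; global convergence; finite path length

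Let $f:\mathbf R^n\to\mathbf R$ be continuously differentiable, with gradient $g=\nabla f$. We are concerned with the problem

$$\min f(x),\quad x\in\mathbf R^n. \tag{1}$$

Write $g_k=g(x_k)$ and let $\|\cdot\|$ be the Euclidean norm. A spectral conjugate gradient (SCG) method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\begin{cases}-g_0,&k=0,\\-\theta_kg_k+\beta_kd_{k-1},&k\geqslant1,\end{cases} \tag{2}$$

where a line search supplies the step-size $\alpha_k>0$.

Methods of this form were introduced by Birgin and Martínez [1]. Zhang et al [2] and Cheng [3] chose $\theta_k$ so that $g_k^{\mathrm T}d_k=-\|g_k\|^2$ for any line search, and Cheng expressed this choice by an orthogonal projection. Rivaie et al [4] used $\|d_{k-1}\|^2$ as the denominator of $\beta_k$. Huang et al [5] combined these features in the NRMIL method, for which

$$\beta_k=\frac{\|g_k\|^2-\dfrac{\|g_k\|}{\|g_{k-1}\|}\,|g_k^{\mathrm T}g_{k-1}|}{\mu|g_k^{\mathrm T}d_{k-1}|+\|d_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{g_k^{\mathrm T}d_{k-1}}{\|g_k\|^2}. \tag{3}$$

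Their main result [5, Theorem 2] assumes that $f$ is bounded below on $\Omega=\{x:f(x)\leqslant f(x_0)\}$ and that $g$ is Lipschitz continuous in a neighborhood of $\Omega$. It states that $\liminf_{k\to\infty}\|g_k\|=0$ under Armijo or Wolfe line search. Their proof bounds $\alpha_k$ from below for each line search, deduces the Zoutendijk condition

$$\sum_{k=0}^{\infty}\frac{\|g_k\|^4}{\|d_k\|^2}<\infty, \tag{4}$$

and shows that (4) fails if the gradients stay away from zero. We know of no other published proof of this theorem. Later analyses of related methods, such as those of Kamandi and Amini [6] and Mohammad et al [7], also pass through (4).

Two ideas from other parts of optimization allow a shorter route. The first is that a decrease of $f$ proportional to the distance moved bounds the total distance. It is classical in trust region theory (see Moré [8]), and Absil et al [9] used it for descent methods. The closest use known to us is by Zhang and Hong [10, Theorem 5], who confine the iterates of a line search method to a ball in this way and then apply a Lipschitz constant on that ball. The second idea is to pass to the limit in a rejected Armijo test along convergent unit directions, as Bertsekas [11, Section 1.2] does to show that limit points of gradient methods are stationary.

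In this paper, these two ideas are combined to prove the theorem of [5] for every continuously differentiable $f$ that is bounded below on $\Omega$. The first produces a limit point even when $\Omega$ is unbounded, and the second then needs only the continuity of $g$. No result of the cited works is used in the proofs.

## 1 NRMIL method and the properties of its direction

The method of [5] can be stated in four steps.

Step 0: Fix $x_0\in\mathbf R^n$, $\mu\geqslant0$, $\rho,\delta_1\in(0,1)$, $\delta_2\geqslant0$ and $0<\sigma_1<\sigma_2<1$. Set $k=0$.

Step 1: Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (3).

Step 2: Find $\alpha_k$ by one of the following rules, the same at every iteration.

1) Armijo line search: $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)-f(x_k)\leqslant\delta_1\alpha g_k^{\mathrm T}d_k-\delta_2\alpha^2\|d_k\|^2. \tag{5}$$

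2) Wolfe line search: $\alpha_k$ is any positive number with

$$f(x_k+\alpha_kd_k)-f(x_k)\leqslant\sigma_1\alpha_kg_k^{\mathrm T}d_k, \tag{6}$$

$$g(x_k+\alpha_kd_k)^{\mathrm T}d_k\geqslant\sigma_2g_k^{\mathrm T}d_k. \tag{7}$$

Step 3: Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

The parameter ranges include those of [5], where $\mu>1$ and $0<\delta_1<\delta_2<1$. If the method stops, it has found a stationary point, so from now on we suppose that $g_k\neq0$ for all $k$.

The first theorem contains everything that we need to know about $d_k$.

**Theorem 1** For any step-sizes, the directions given by (2) and (3) satisfy

$$g_k^{\mathrm T}d_k=-\|g_k\|^2,\qquad\|d_k\|\geqslant\|g_k\|\qquad(k\geqslant0), \tag{8}$$

$$\|d_k\|\leqslant\|g_k\|+\frac{\|g_k\|^2}{\|g_{k-1}\|}\qquad(k\geqslant1). \tag{9}$$

**Proof** Since $d_0=-g_0$, (8) holds for $k=0$. Let $k\geqslant1$ and assume (8) for $k-1$, so that $d_{k-1}\ne0$ and $\beta_k$ is defined. Substituting $\theta_k$ into (2) gives

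$$d_k=-g_k+\beta_kP_kd_{k-1},\qquad P_k=I-\frac{g_kg_k^{\mathrm T}}{\|g_k\|^2}.$$

Here $P_k$ is the orthogonal projection onto $g_k^{\perp}$. This yields the equality in (8), and the inequality follows by Cauchy–Schwarz.

By Cauchy–Schwarz again, the numerator of $\beta_k$ lies in $[0,\|g_k\|^2]$. Its denominator is at least $\|d_{k-1}\|^2$. Hence

$$\|\beta_kP_kd_{k-1}\|\leqslant\frac{\|g_k\|^2}{\|d_{k-1}\|}\leqslant\frac{\|g_k\|^2}{\|g_{k-1}\|},$$

and the triangle inequality gives (9). ∎

## 2 The global convergence of NRMIL method without a Lipschitz condition

Only one assumption is made.

**Assumption 1** The function $f$ is continuously differentiable on $\mathbf R^n$, and $\inf_{x\in\Omega}f(x)>-\infty$.

**Theorem 2** Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence generated by the NRMIL method with Armijo line search (5) or Wolfe line search (6), (7). Then $\liminf_{k\to\infty}\|g_k\|=0$.

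**Proof** If not, there is a $c>0$ with $\|g_k\|\geqslant c$ for all $k$. Write $x_{k+1}=x_k+t_ku_k$, where $u_k=d_k/\|d_k\|$ and $t_k=\alpha_k\|d_k\|$. By (9) and $d_0=-g_0$ we have $\|d_k\|\leqslant2\|g_k\|^2/c$, so (8) gives

$$g_k^{\mathrm T}u_k\leqslant-c/2. \tag{10}$$

With $a=\min\{\delta_1,\sigma_1\}$, either (5) or (6) therefore implies

$$f(x_k)-f(x_{k+1})\geqslant\frac{ac}{2}\,t_k. \tag{11}$$

Thus the iterates stay in $\Omega$, and summing (11) gives $\sum_kt_k<\infty$. Hence $t_k\to0$, and $\{x_k\}$ is a Cauchy sequence with a limit $x^*$. Choose a subsequence along which the unit vectors $u_k$ converge to some $u$, and put $p=g(x^*)^{\mathrm T}u$. By (10) and the continuity of $g$, we have $p<0$.

Under Wolfe line search, (7) reads $g_{k+1}^{\mathrm T}u_k\geqslant\sigma_2g_k^{\mathrm T}u_k$. The limit along the subsequence is $p\geqslant\sigma_2p$.

Under Armijo line search, (8) gives $\alpha_k\leqslant t_k/c<1$ for large $k$, so the trial step $\alpha_k/\rho$ violates (5). With $\tau_k=t_k/\rho$, the mean value theorem provides a point $z_k$ such that $\|z_k-x_k\|\leqslant\tau_k$ and

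$$g(z_k)^{\mathrm T}u_k=\frac{f(x_k+\tau_ku_k)-f(x_k)}{\tau_k}>\delta_1g_k^{\mathrm T}u_k-\delta_2\tau_k.$$

Since $\tau_k\to0$ and $z_k\to x^*$, the limit along the subsequence is $p\geqslant\delta_1p$.

As $\sigma_2<1$ and $\delta_1<1$, both cases contradict $p<0$. ∎

In particular, under Assumption 1 the stopping test $\|g_k\|<\varepsilon$ of [5] is met after finitely many iterations for every $\varepsilon>0$.

**Remark** Step 2 can always be carried out under Assumption 1, by the following standard argument. Since $g_k^{\mathrm T}d_k<0$ and $\delta_1<1$, (5) holds for all small $\alpha>0$. For Wolfe line search, put

$$\psi(\alpha)=f(x_k+\alpha d_k)-f(x_k)-\sigma_1\alpha g_k^{\mathrm T}d_k.$$

Because $f>f(x_0)$ outside $\Omega$, $f$ is bounded below on $\mathbf R^n$, so $\psi(\alpha)\to+\infty$ as $\alpha\to+\infty$. Also $\psi(0)=0$ and $\psi'(0)<0$. Thus $\psi$ attains its minimum over $[0,\infty)$ at some $\alpha_k>0$. Then $\psi(\alpha_k)<0$ gives (6), and $\psi'(\alpha_k)=0$ gives (7) because $\sigma_1<\sigma_2$.

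## 3 Comparison of the proofs

The algorithm is unchanged, and numerical results for it can be found in [5]. Tab. 1 sets the two convergence proofs side by side.

**Tab. 1 Ingredients of the two proofs**

| Ingredient | Proof in [5] | Present proof |
|---|---|---|
| Regularity of $g$ | Continuous, and Lipschitz near $\Omega$ | Continuous |
| Bound on $d_k$ | Expanding the squared norm and completing a square | Projection and triangle inequality |
| Lower bound on the Armijo step | Lemma 2, in two cases | Not needed |
| Lower bound on the Wolfe step | Within Lemma 3 | Not needed |
| Zoutendijk condition | Lemma 3, once for each line search | Not needed |
| Summation of the decreases of $f$ | Once for each line search | Once, in (11) |
| Contradiction | Comparison with the harmonic series | Limit in the line search rule |

The content of Theorem 1 is already present in [5], which has (8) and a squared counterpart of (9). Using that estimate more carefully would remove the harmonic series from the original proof. It would still leave both step-size bounds and both derivations of (4), which make up most of that proof. The main saving here is that all of these disappear once the iterates are known to converge.

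A technical difficulty disappears with them. Lemma 2 of [5] applies the Lipschitz condition at a point between $x_k$ and a rejected trial point. That this point lies in the given neighborhood of $\Omega$ is asserted there without an argument. The question does not arise above.

Theorem 2 also covers strictly more functions. For example, $f(x)=\|x\|^{3/2}$ satisfies Assumption 1, and $0\in\Omega$ for every $x_0$. Since $\|g(x)-g(0)\|/\|x\|=\frac32\|x\|^{-1/2}$ for $x\neq0$, its gradient is not Lipschitz continuous in any neighborhood of $\Omega$.

## 4 Conclusions

For a continuously differentiable function that is bounded below, the NRMIL method with Armijo or Wolfe line search either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. This contains the convergence theorem of Huang, Gao and Zhang. The proof consists of one bound on the direction, one telescoping sum and a passage to the limit. It is qualitative, and gives neither the summability (4) nor a rate of convergence.
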